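# On the attainable risk functions of the Gaussian sequence model under arbitrary constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y\sim N(\mu,\sigma^2I)$, where $\sigma$ is known and $\mu$ lies in an arbitrary set $K\subset\mathbb R^n$. We ask which functions $R$ on $K$ bound the squared $\ell_2$ risk of some estimator. The answer is one quadratic inequality,
$$
\sum_{i,j}w_iw_j\,e^{-\|x_i-x_j\|^2/h}\,\big\{R(x_i)+R(x_j)-\|x_i-x_j\|^2\big\}\ \ge\ 0,
$$
required for all finite collections of points $x_i\in K$ and weights $w_i\ge0$. It is necessary when $h=2\sigma^2$ and sufficient when $h=24\sigma^2$. Thus all attainable risk functions are determined up to a factor of $12$ in the noise variance, with no multiplicative or additive loss in the risk. For this inequality the factor cannot be smaller than $4$. Up to the same change of variance, we obtain formulas for the minimax risk over every set, the Bayes risk of every finitely supported prior, and the cost of adaptation to any family of sets.

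## 1 Introduction

Let $Y=\mu+\xi$, where $\xi\sim N(0,\sigma^2I_n)$, the variance is known, and $\mu$ belongs to a known nonempty set $K\subset\mathbb R^n$. Call $R:K\to[0,\infty)$ *attainable at variance $\sigma^2$* if some estimator $\hat\nu$ satisfies
$$
\mathbb E_\mu\|\hat\nu(Y)-\mu\|^2\le R(\mu)\qquad\text{for all }\mu\in K .
$$
The main optimality questions in this model are questions about attainability. The minimax risk is the infimum of the attainable constants. Adaptation to a family of sets asks whether the pointwise best of their rates is attainable. Admissibility asks whether a given risk function can be lowered.

Neykov (2023) treated constant $R$ and convex $K$. He showed that the minimax risk is of order $\varepsilon^{*2}\wedge\operatorname{diam}(K)^2$, where $\varepsilon^*$ is a fixed point of the local entropy of $K$. He also gave a risk bound that depends on the true point, without a converse.

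In this paper both $K$ and $R$ are arbitrary. Write $k_h(x,x')=\exp(-\|x-x'\|^2/h)$. We say that $R$ satisfies $(P_h)$ if
$$
\sum_{i,j=1}^N w_iw_j\,k_h(x_i,x_j)\,\big\{R(x_i)+R(x_j)-\|x_i-x_j\|^2\big\}\ge0 \tag{$P_h$}
$$
for all $N\ge1$, all $x_1,\dots,x_N\in K$ and all $w_1,\dots,w_N\ge0$. Our main result, Theorems 2 and 8, is
$$
(P_{24\sigma^2})\quad\Longrightarrow\quad R\text{ is attainable at variance }\sigma^2\quad\Longrightarrow\quad(P_{2\sigma^2}). \tag{1}
$$
No convexity, boundedness or measurability is assumed.

The approximation in (1) lies entirely in the noise level. This is the appropriate form for general sets, because a constant change in $\sigma$ can change their minimax risk by an unbounded factor. Since nothing is lost in the risk, (1) also describes two regimes that a rate does not: exponentially small risks, and small improvements over a constant estimator. For convex or star-shaped sets, it gives the minimax risk at the original noise level within a factor of $12$.

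Three further consequences follow.

* The Bayes risk of a finitely supported prior lies between two entropic transport costs from that prior to itself.
* The minimax risk over an orbit of a compact group of orthogonal matrices is determined, up to the factor $12$ in the variance, by the law of the inner product of two independent uniform points.
* Every estimator is matched at every $\mu$ by a $3$-Lipschitz estimator applied to the mean of twelve independent observations.

The estimator solves a convex program when $K$ is finite. Its weights come from a fixed point theorem, and we make no claim of computational efficiency.

### 1.1 Related Literature

The description of rates by entropy goes back to Le Cam (1973), Birgé (1983) and Yang and Barron (1999). The closest general results are those of Neykov (2023) for convex sets and Prasadan and Neykov (2024) for star-shaped sets; see also Pathak and Zhivotovskiy (2026). They determine the worst-case risk up to constants, and they use the shape of $K$ to compare different scales.

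For nonconstant $R$, model selection gives general sufficient conditions (Barron, Birgé and Massart, 1999; Birgé, 2006), and the constrained risk inequality of Brown and Low (1996) gives a necessary one. Decision theory describes attainability exactly through the Bayes risks of all priors (Wald, 1950), but leaves those Bayes risks to be evaluated. We are not aware of an earlier two-sided criterion in terms of the distances in $K$ that covers all risk functions.

Pairwise Gaussian kernels are familiar in bounds on mutual information (Kolchinsky and Tracey, 2017) and in second moment arguments for planted problems (Banks et al., 2018; Niles-Weed and Zadik, 2020). For detection, a recent preprint (arXiv:2612.47594) finds the critical radius of an arbitrary set of directions up to constants. Liu (2025) uses rate-distortion quantities, integrated over scales, to study suprema of Gaussian processes. The Bayes risk is a derivative of mutual information (Guo, Shamai and Verdú, 2005), so comparisons of information or of integrated quantities do not by themselves give (1).

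We use several existing tools. The lower bound rests on the midpoint of a Schrödinger bridge (see Léonard, 2014). The estimator is the $Q$-aggregate of Dai, Rigollet and Zhang (2012), and its analysis starts by localizing the prior, as in Catoni (2007). The step that removes the constant from the risk is a coupling built from the transport inequality of Talagrand (1996).

### 1.2 Organization

Section 2 proves (1) and the minimax and Bayes formulas. Section 3 contains examples, including those that limit the constants. Section 4 treats adaptivity and admissibility, and Section 5 treats sub-Gaussian noise. Section 6 lists open questions.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $B(z,u)$ for a closed ball. The largest size of a subset of $A$ with pairwise distances at least $\delta$ is $M(\delta,A)$. Relative entropy is $\mathrm{KL}$, mutual information is $I(\cdot\,;\cdot)$, and $\gamma=N(0,I_n)$. For $X\sim\pi$ and an independent $g\sim\gamma$, the Bayes risk is
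$$
\operatorname{mmse}(\pi,\sigma^2)=\mathbb E\|X-\mathbb E[X\mid X+\sigma g]\|^2 .
$$
The minimax risk over $K$ is $\mathfrak M(K,\sigma^2)$.

## 2 Main Results

Let $w$ be a probability vector on distinct points $x_1,\dots,x_N$, and let $h>0$. The *pair associated with $(w,h)$* is the exchangeable pair $(X,X')$ with
$$
\mathbb P(X=x_i,\ X'=x_j)\ \propto\ w_iw_j\,k_h(x_i,x_j).
$$
Let $\pi_{w,h}$ be the law of $X$, which has the same support as $w$, and put
$$
T_h(w)=\tfrac12\,\mathbb E\|X-X'\|^2 .
$$
Condition $(P_h)$ says that
$$
T_h(w)\le\int R\,d\pi_{w,h}\qquad\text{for every finitely supported }w\text{ on }K. \tag{2}
$$

### 2.1 Lower Bound

The lower bound follows from an identity. It shows that $T_h(w)$ is the Bayes risk for estimating $X$ when $X'$ is revealed together with a Gaussian observation.

**Lemma 1.** *Let $(X,X')$ be associated with $(w,h)$, and let $Z=X+\sqrt{h/2}\,g$ with $g\sim\gamma$ independent of the pair. Then*
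$$
T_h(w)=\mathbb E\|X-\mathbb E[X\mid X',Z]\|^2 .
$$

*Proof.* Put $U=(Z+X')/2=(X+X')/2+\sqrt{h/8}\,g$. By the parallelogram law, the joint density of $(X,X',U)$ at $(x_i,x_j,u)$ is proportional to
$$
w_iw_j\exp\Big(-\frac{\|x_i-x_j\|^2+\|2u-x_i-x_j\|^2}{h}\Big)
=w_ie^{-2\|u-x_i\|^2/h}\cdot w_je^{-2\|u-x_j\|^2/h}.
$$
So $X$ and $X'$ are independent and identically distributed given $U$. This gives both $T_h(w)=\mathbb E\|X-\mathbb E[X\mid U]\|^2$ and $\mathbb E[X\mid U]=\mathbb E[X\mid X',U]$. Finally, $(X',U)$ and $(X',Z)$ determine each other. ∎

**Theorem 2.** *For $h=2\sigma^2$ and every finitely supported $w$,*
$$
T_h(w)\le\operatorname{mmse}(\pi_{w,h},\sigma^2).
$$
*Consequently, every function attainable at variance $\sigma^2$ satisfies $(P_{2\sigma^2})$.*

*Proof.* In Lemma 1 the observation $Z$ has noise variance $\sigma^2$, and discarding $X'$ can only increase the Bayes risk. If $R$ is attainable, then $\operatorname{mmse}(\pi_{w,h},\sigma^2)\le\int R\,d\pi_{w,h}$, which gives (2). ∎

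We record a second consequence of Lemma 1 for use in the upper bound. For $\mu\in\mathbb R^n$, let $\rho_\mu$ be the probability vector proportional to $w_ik_h(\mu,x_i)$, and let $\bar x_\mu$ be its mean. Define
$$
b(\mu)=\bar x_\mu-\mu,\qquad V(\mu)=\sum_i\rho_\mu(x_i)\|x_i-\bar x_\mu\|^2,\qquad Q(\mu)=V(\mu)-\operatorname{mmse}(\rho_\mu,h/2).
$$
Thus $Q(\mu)\ge0$ is the part of the variance of $\rho_\mu$ explained by one Gaussian observation with noise variance $h/2$.

Given $X'=\mu$, the variable $X$ has law $\rho_\mu$. The definition of $T_h$ and Lemma 1 therefore give
$$
2T_h(w)=\int(\|b\|^2+V)\,d\pi_{w,h},\qquad T_h(w)=\int(V-Q)\,d\pi_{w,h}. \tag{3}
$$
Subtracting, we obtain
$$
T_h(w)=\int(\|b\|^2+Q)\,d\pi_{w,h}. \tag{4}
$$

### 2.2 Upper Bound

In view of (4), we look for an estimator whose risk at $\mu$ is at most $\|b(\mu)\|^2+Q(\mu)$. The usual analysis of aggregation leaves a multiple of $V(\mu)$, which can be arbitrarily larger than $Q(\mu)$. The main work is to replace $V$ by $Q$.

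Fix $\theta\in(0,1)$ and set $h=8\sigma^2/\theta$. The main theorem uses $\theta=1/3$, and Section 5 uses other values. For a probability vector $\lambda$, write $\bar x(\lambda)=\sum_i\lambda_ix_i$.

> **Algorithm 1.** Given the weights $w$ and the observation $y$, return the solution $\nu=\hat\nu_w(y)$ of $\nu=\bar x(\lambda(y,\nu))$, where
> $$
> \lambda_i(y,\nu)\ \propto\ w_i\exp\Big(\frac{4\langle y,x_i\rangle-2(1-\theta)\langle\nu,x_i\rangle-(1+\theta)\|x_i\|^2}{h}\Big).
> $$

These are the optimality conditions of the $Q$-aggregation program
$$
\min_\lambda\ (1-\theta)\|y-\bar x(\lambda)\|^2+(1+\theta)\sum_i\lambda_i\|y-x_i\|^2+h\,\mathrm{KL}(\lambda\|w).
$$

**Lemma 3.** *The solution exists and is unique. It is $2/(1-\theta)$-Lipschitz in $y$ and continuous in $w$ on the closed simplex.*

*Proof.* Brouwer's theorem on the convex hull of the $x_i$ gives existence. The equation has the form $\nu=\nabla\Lambda(4y-2(1-\theta)\nu)$ for the convex function
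$$
\Lambda(z)=h\log\sum_iw_i\exp\Big(\frac{\langle z,x_i\rangle-(1+\theta)\|x_i\|^2}{h}\Big).
$$
If $\nu,\nu'$ solve it for $y,y'$, then monotonicity of $\nabla\Lambda$ gives
$$
\langle\nu-\nu',\,4(y-y')-2(1-\theta)(\nu-\nu')\rangle\ge0 .
$$
This proves uniqueness and the Lipschitz bound. The equation is jointly continuous in $(w,\nu)$ and its unique solution lies in a fixed compact set, so the solution is continuous in $w$. ∎

The estimator commutes with a common translation of $y$ and all the $x_i$. When we bound its risk at one point, we may therefore assume $\mu=0$, so that $Y=\xi$. We also discard the points with $w_i=0$, and write $\rho,b,V,Q$ for the quantities above at $\mu=0$. In these coordinates $b=\bar x(\rho)$.

**Lemma 4.** *Let $\mu=0$, and suppose that $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. For a fixed $a\in\mathbb R^n$, define*
$$
\Phi_a(\lambda)=h\,\mathrm{KL}(\lambda\|\rho)+\sum_i\lambda_i\big\{\theta\|x_i-a\|^2-4\langle\xi,x_i-a\rangle\big\}.
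$$
*Then, for every probability vector $\lambda$ depending measurably on $\xi$, the estimate $\nu=\hat\nu_w(\xi)$ satisfies*
$$
2\,\mathbb E\big\langle(1-\theta)\nu+\theta a,\ \nu-\bar x(\lambda)\big\rangle\le\mathbb E\,\Phi_a(\lambda).
$$

*Proof.* The weights $\hat\lambda=\lambda(\xi,\nu)$ are proportional to $\rho_ie^{-c_i/h}$, where
$$
c_i=\theta\|x_i\|^2+2(1-\theta)\langle\nu,x_i\rangle-4\langle\xi,x_i\rangle .
$$
By the Gibbs variational principle, $\hat\lambda$ minimizes $h\,\mathrm{KL}(\lambda\|\rho)+\sum_i\lambda_ic_i$. Up to terms that do not depend on $\lambda$, this objective equals $\Phi_a(\lambda)+2\langle(1-\theta)\nu+\theta a,\bar x(\lambda)\rangle$. Since $\bar x(\hat\lambda)=\nu$,
$$
2\langle(1-\theta)\nu+\theta a,\ \nu-\bar x(\lambda)\rangle\le\Phi_a(\lambda)-\Phi_a(\hat\lambda).
$$
The same principle and Jensen's inequality give
$$
\mathbb E\,\Phi_a(\hat\lambda)\ge-h\log\sum_i\rho_i\,\mathbb E\exp\Big(\frac{4\langle\xi,x_i-a\rangle-\theta\|x_i-a\|^2}{h}\Big)\ge0,
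$$
because $8\sigma^2/h^2=\theta/h$. ∎

The choice $\lambda=\rho$ has cost $\Phi_b(\rho)=\theta V$. To do better, we let $\lambda$ depend on the noise while keeping its mean close to $b$. The next lemma constructs such a choice. It uses Talagrand's inequality: every probability measure $P$ on $\mathbb R^n$ satisfies $W_2^2(P,\gamma)\le2\,\mathrm{KL}(P\|\gamma)$, where $W_2$ is the quadratic Wasserstein distance.

**Lemma 5.** *Let $\rho$ be finitely supported, with mean $b$ and total variance $V$. For $t>0$ and an integer $J\ge1$, put $Q=V-\operatorname{mmse}(\rho,1/(Jt^2))$. There is a coupling of $X\sim\rho$ and $g\sim\gamma$ such that $u=\mathbb E[X\mid g]-b$ satisfies*
$$
\mathbb E\|u\|^2\le\frac QJ,\qquad I(X;g)+\frac{t^2}2V-t\,\mathbb E\langle g,u\rangle\le\frac{t^2}2Q .
$$

*Proof.* Let $Z_l=tX+g_l$ for $1\le l\le J$, where the $g_l\sim\gamma$ are independent of each other and of $X$. Put $m_l=\mathbb E[X\mid Z_1,\dots,Z_l]$ and $m_0=b$. The average of the $Z_l$ is sufficient, so
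$$
\sum_{l=1}^J\mathbb E\|m_l-m_{l-1}\|^2=\mathbb E\|m_J-b\|^2=Q .
$$
Choose $j$ such that $q:=\mathbb E\|m_j-m_{j-1}\|^2\le Q/J$. This pigeonhole step is familiar from pinning arguments (Montanari, 2008). Define
$$
D=(Z_1,\dots,Z_{j-1}),\qquad W=t(X-m_{j-1})+g_j,\qquad v=\mathbb E\|X-m_{j-1}\|^2,
$$
and let $H=\mathbb E\,\mathrm{KL}(P_{W\mid D}\|\gamma)$. Then
$$
I(X;W\mid D)=\mathbb E\,\mathrm{KL}(P_{W\mid X,D}\|\gamma)-H=\frac{t^2v}2-H. \tag{5}
$$

For each value of $D$, take an optimal quadratic coupling of $P_{W\mid D}$ with $\gamma$. These couplings can be chosen measurably in $D$ (Villani, 2009, Corollary 5.22). Draw $g$ from this coupling given $(D,W)$, conditionally independently of $X$. Then $g\sim\gamma$ is independent of $D$, and Talagrand's inequality gives $\mathbb E\|W-g\|^2\le2H$.

Independence of $g$ and $D$, followed by data processing, gives
$$
I(X;g)\le I(X,D;g)=I(X;g\mid D)\le I(X;W\mid D). \tag{6}
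$$
Moreover, $\mathbb E[X\mid D,W,g]=m_j$ and $\mathbb E[m_{j-1}\mid g]=b$. Hence $u=\mathbb E[m_j-m_{j-1}\mid g]$, and $\mathbb E\|u\|^2\le q$. This proves the first claim.

Since $\mathbb E\langle W,m_j-m_{j-1}\rangle=\mathbb E\langle W,X-m_{j-1}\rangle=tv$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\langle g,u\rangle=\mathbb E\langle g,m_j-m_{j-1}\rangle\ge tv-\sqrt{2Hq}. \tag{7}
$$
Combining (5), (6) and (7),
$$
I(X;g)+\frac{t^2}2V-t\,\mathbb E\langle g,u\rangle\le\frac{t^2}2(V-v)-H+t\sqrt{2Hq}\le\frac{t^2}2(V-v+q).
$$
The second claim follows because $V-v+q=\mathbb E\|m_j-b\|^2\le Q$. ∎

**Proposition 6.** *Let $\theta=1/3$, so that $h=24\sigma^2$. Under Gaussian noise, for every $\mu\in\mathbb R^n$,*
$$
\mathbb E_\mu\|\hat\nu_w(Y)-\mu\|^2\le\|b(\mu)\|^2+\tfrac79\,Q(\mu).
$$
*In particular,*
$$
\operatorname{mmse}(\pi_{w,h},\sigma^2)\le\int\mathbb E_\mu\|\hat\nu_w(Y)-\mu\|^2\,d\pi_{w,h}(\mu)\le T_h(w). \tag{8}
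$$

*Proof.* Assume $\mu=0$ and write $\xi=\sigma g$. Apply Lemma 5 with $J=3$ and $t=4\sigma/h$. Then $t^2/2=\theta/h$ and $1/(Jt^2)=h/2$, so the two definitions of $Q$ agree.

Let $\lambda$ be the conditional law of $X$ given $g$ in that coupling. We have $\mathbb E\lambda=\rho$ and $\bar x(\lambda)=b+u$, with $\mathbb Eu=0$. Also $\mathbb E\,\mathrm{KL}(\lambda\|\rho)=I(X;g)$. Therefore
$$
\mathbb E\,\Phi_b(\lambda)=h\Big(I(X;g)+\frac{t^2}2V-t\,\mathbb E\langle g,u\rangle\Big)\le\frac Q3 .
$$
Writing $\nu=b+z$, we have the identity
$$
2\big\langle\tfrac23\nu+\tfrac13b,\ \nu-b-u\big\rangle=\|\nu\|^2-\|b\|^2+\tfrac13\|z-2u\|^2-\tfrac43\|u\|^2-2\langle b,u\rangle .
$$
Lemma 4 with $a=b$ now gives
$$
\mathbb E\|\nu\|^2\le\|b\|^2+\frac43\cdot\frac Q3+\frac Q3=\|b\|^2+\frac79Q .
$$
Integrating and using (4) proves (8). ∎

It remains to choose $w$ so that the average bound becomes a bound at every point. We use the fixed point map of Nash (1951).

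**Lemma 7.** *Let $e$ be a continuous map from the probability simplex in $\mathbb R^N$ to $\mathbb R^N$. Suppose that for every $w$ there is an $i$ with $w_i>0$ and $e_i(w)\le0$. Then some $w$ satisfies $e_i(w)\le0$ for all $i$.*

*Proof.* Let $e^+$ be the coordinatewise positive part of $e$, and let $s=\sum_ie_i^+$. The map $w\mapsto(w+e^+(w))/(1+s(w))$ has a fixed point, at which $s(w)w=e^+(w)$. If $s(w)>0$, then $e_i(w)>0$ throughout the support of $w$, contrary to the assumption. ∎

**Theorem 8.** *Let $K\subset\mathbb R^n$ be nonempty. If $R:K\to[0,\infty)$ satisfies $(P_{24\sigma^2})$, then $R$ is attainable at variance $\sigma^2$ by a $3$-Lipschitz estimator. For finite $K$, one may take $\hat\nu_w$ with $\theta=1/3$ and suitable weights $w$ on $K$.*

*Proof.* First let $K=\{x_1,\dots,x_N\}$, and set
$$
e_i(w)=\mathbb E_{x_i}\|\hat\nu_w(Y)-x_i\|^2-R(x_i).
$$
These functions are continuous, by Lemma 3 and bounded convergence. By (2) and (8), their average under $\pi_{w,h}$ is nonpositive. Since $\pi_{w,h}$ has the same support as $w$, Lemma 7 applies.

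For general $K$, fix $\mu_0\in K$. For each finite $F\subset K$ containing $\mu_0$, let $\mathcal D_F$ be the set of $3$-Lipschitz estimators whose risk is at most $R$ on $F$. We have shown that $\mathcal D_F$ is nonempty. Each of its members satisfies
$$
\|\hat\nu(\mu_0)-\mu_0\|\le\sqrt{R(\mu_0)}+3\sigma\sqrt n .
$$
By Fatou's lemma, $\mathcal D_F$ is closed under locally uniform convergence, so it is compact by the Arzelà–Ascoli theorem. Since $\mathcal D_F\cap\mathcal D_{F'}=\mathcal D_{F\cup F'}$, these compact sets have the finite intersection property. Any estimator in their intersection attains $R$ on $K$. ∎

This completes the proof of (1). Define
$$
S(K,h)=\sup_w\ \frac{\sum_{i,j}w_iw_j\,k_h(x_i,x_j)\,\|x_i-x_j\|^2}{2\sum_{i,j}w_iw_j\,k_h(x_i,x_j)},
$$
where $w$ ranges over finitely supported probability measures on $K$. A constant satisfies $(P_h)$ exactly when it is at least $S(K,h)$, which gives the minimax formula.

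**Corollary 9.** *For every nonempty $K\subset\mathbb R^n$,*
$$
S(K,2\sigma^2)\le\mathfrak M(K,\sigma^2)\le S(K,24\sigma^2).
$$

There is a corresponding formula for an individual prior.

**Corollary 10.** *Let $\pi$ be finitely supported. Among pairs with both marginals equal to $\pi$, let $(X,X')$ minimize $\mathbb E\|X-X'\|^2+hI(X;X')$, and put $\mathcal T_h(\pi)=\frac12\mathbb E\|X-X'\|^2$. Then*
$$
\mathcal T_{2\sigma^2}(\pi)\le\operatorname{mmse}(\pi,\sigma^2)\le\mathcal T_{24\sigma^2}(\pi).
$$

*Proof.* We use symmetric matrix scaling (Sinkhorn, 1964). Let $\pi_i>0$ be the masses of $\pi$. The function
$$
f(u)=\tfrac12\sum_{i,j}k_h(x_i,x_j)e^{u_i+u_j}-\sum_i\pi_iu_i
$$
is at least $\sum_i(\frac12e^{2u_i}-\pi_iu_i)$, so it has a minimizer. Its first order conditions say that $w_i\propto e^{u_i}$ satisfies $\pi_{w,h}=\pi$.

Let $P_w$ be the law of the associated pair. For every law $P$ with both marginals $\pi$, the quantity $h\,\mathrm{KL}(P\|P_w)$ differs from $\mathbb E\|X-X'\|^2+hI(X;X')$ by a constant. Thus $P_w$ is the unique minimizer, and $\mathcal T_h(\pi)=T_h(w)$. Apply Theorem 2 with $h=2\sigma^2$ and (8) with $h=24\sigma^2$. ∎

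## 3 Examples

### 3.1 Two Points

Let $K$ consist of two points at distance $d$, with risk bounds $R_0$ and $R_1$. Condition $(P_h)$ becomes
$$
e^{-d^2/h}\,(d^2-R_0-R_1)\le2\sqrt{R_0R_1}.
$$
Theorem 2 is then a constrained risk inequality, and Theorem 8 is its converse. In particular,
$$
S(K,h)=\frac{d^2}{2(1+e^{d^2/h})}.
$$
This example already limits the constants in (1).

**Proposition 11.** *If $c>2$, condition $(P_{c\sigma^2})$ is not necessary for attainability at variance $\sigma^2$. If $c<8$, there is no constant $A$ such that $(P_{c\sigma^2})$ always implies that $AR$ is attainable at variance $\sigma^2$.*

*Proof.* Take $K=\{-d/2,d/2\}\subset\mathbb R$. As $d\to0$, the best linear estimator has constant risk
$$
\frac{d^2\sigma^2}{d^2+4\sigma^2}=\frac{d^2}4-\frac{d^4}{16\sigma^2}+O(d^6),
$$
whereas $S(K,h)=d^2/4-d^4/(8h)+O(d^6)$. For $h>2\sigma^2$ and small $d$, this attainable constant violates $(P_h)$.

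For the second claim, the reduction from estimation to testing gives
$$
\mathfrak M(K,\sigma^2)\ge\frac{d^2}4\,\mathbb P\Big(N(0,1)>\frac d{2\sigma}\Big)=e^{-(1+o(1))d^2/(8\sigma^2)}\qquad(d\to\infty).
$$
Hence $\mathfrak M(K,\sigma^2)/S(K,h)\to\infty$ when $h<8\sigma^2$. ∎

### 3.2 Group Orbits

Let $K$ be the orbit of a vector of norm $r$ under a compact group of orthogonal matrices. Examples include sparse vectors with prescribed nonzero values, planted submatrices, rank one tensors of fixed norm, and the copies of any fixed graph inside a complete graph. Let $\pi$ be the invariant probability measure on $K$, and define
$$
\psi(s)=\log\iint e^{s\langle x,x'\rangle}\,d\pi(x)\,d\pi(x').
$$

**Corollary 12.** *For every such orbit,*
$$
r^2-\psi'\Big(\frac1{\sigma^2}\Big)\ \le\ \mathfrak M(K,\sigma^2)\ \le\ r^2-\psi'\Big(\frac1{12\sigma^2}\Big).
$$

*Proof.* The posterior mean under $\pi$ is equivariant, so its risk is constant on $K$. Therefore $\mathfrak M(K,\sigma^2)=\operatorname{mmse}(\pi,\sigma^2)$.

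Take finitely supported measures $w_l$ on $K$ that converge weakly to $\pi$. The associated pairs converge to the law proportional to $e^{2\langle x,x'\rangle/h}\,d\pi(x)\,d\pi(x')$. Its marginals are invariant, and hence equal to $\pi$. Thus $\pi_{w_l,h}\to\pi$ and $T_h(w_l)\to r^2-\psi'(2/h)$.

For a prior $\eta$ on $K$, with $\varphi_\sigma$ the noise density,
$$
\operatorname{mmse}(\eta,\sigma^2)=r^2-\int\frac{\|\int x\,\varphi_\sigma(y-x)\,d\eta(x)\|^2}{\int\varphi_\sigma(y-x)\,d\eta(x)}\,dy .
$$
The integrand is at most $r^2\sup_{x\in K}\varphi_\sigma(y-x)$, so this expression is weakly continuous in $\eta$. Now pass to the limit in Theorem 2 and in (8). ∎

Thus, in each of these problems, one overlap calculation locates the noise variance required for any prescribed accuracy within a factor of $12$. This includes both weak and almost exact recovery.

For instance, if $K=\{re_1,\dots,re_n\}$ with $n\ge2$, then
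$$
r^2-\psi'(s)=\frac{r^2(n-1)}{n-1+e^{sr^2}} .
$$
Take $r^2=\frac12\sigma^2\log n$. The minimax risk is $(1-o(1))r^2$ at variance $\sigma^2$, and at most $r^2/n$ at variance $\sigma^2/48$. This is the sensitivity to the noise level mentioned in the introduction.

### 3.3 Convex and Star-Shaped Sets

For star-shaped sets, the change of variance can be exchanged for a constant in the risk.

**Corollary 13.** *Suppose that $s\mu\in K$ and $R(s\mu)\le R(\mu)$ for all $\mu\in K$ and $s\in[0,1]$. If $R$ satisfies $(P_{2\sigma^2})$, then $12R$ is attainable at variance $\sigma^2$. In particular, every star-shaped set, bounded or not, satisfies*
$$
S(K,2\sigma^2)\le\mathfrak M(K,\sigma^2)\le12\,S(K,2\sigma^2).
$$

*Proof.* By Theorem 8, some $\hat\nu$ attains $R$ at variance $\sigma^2/12$. At variance $\sigma^2$, the estimator $\sqrt{12}\,\hat\nu(Y/\sqrt{12})$ has risk at most $12R(\mu/\sqrt{12})\le12R(\mu)$. For the last claim, translate a star center to the origin and take $R$ constant. ∎

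## 4 Adaptivity and Admissibility

For a benchmark $R_0:K\to(0,\infty)$, define
$$
\mathfrak M_{R_0}(\sigma^2)=\inf_{\hat\nu}\sup_{\mu\in K}\frac{\mathbb E_\mu\|\hat\nu-\mu\|^2}{R_0(\mu)},\qquad S_{R_0}(h)=\sup_w\frac{T_h(w)}{\int R_0\,d\pi_{w,h}} .
$$
Applying (1) to the multiples of $R_0$ gives the following.

**Corollary 14.** $S_{R_0}(2\sigma^2)\le\mathfrak M_{R_0}(\sigma^2)\le S_{R_0}(24\sigma^2)$.

Consider any family of sets $K_a$, with target risks $r_a^2$ bounded away from zero. Put $K=\bigcup_aK_a$ and $R_0(\mu)=\inf\{r_a^2:\mu\in K_a\}$. Then $\mathfrak M_{R_0}$ is the cost of adaptation, that is, the least common factor by which the targets must be multiplied to be met by one estimator. If the sets are star-shaped about a common point, Corollary 13 determines this cost within a factor of $12$ at the original variance.

Alternatively, let $R_0$ be the risk function of a given estimator, assumed positive and finite. Then $\mathfrak M_{R_0}$ is its constant of admissibility in the sense of Chatterjee (2014).

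The two implications in (1) also combine into a complete class statement.

**Corollary 15.** *For every estimator $\tilde\nu$ and every $\sigma>0$, there is a $3$-Lipschitz estimator whose risk at variance $\sigma^2/12$ is at most the risk of $\tilde\nu$ at variance $\sigma^2$, at every $\mu\in\mathbb R^n$.*

*Proof.* Let $K$ be the set where the risk of $\tilde\nu$ is finite. We may assume that it is nonempty. The risk satisfies $(P_{2\sigma^2})$ on $K$, and $2\sigma^2=24(\sigma^2/12)$. Apply Theorem 8. ∎

If constants in the risk and an additive term of order $\sigma^2$ are acceptable, $(P_h)$ can be replaced by a local entropy condition. Put $K_t=\{\mu\in K:R(\mu)\le t^2\}$, and consider
$$
M\big(2t,\ K_t\cap B(z,u)\big)\le1+e^{4u^2/h}\qquad\text{for all }t,u>0,\ z\in\mathbb R^n. \tag{$E_h$}
$$

**Proposition 16.** *If $R$ is attainable at variance $\sigma^2$, then $(E_{2\sigma^2})$ holds. Conversely, if $(E_h)$ holds with $h=256\sigma^2$, then $40R+10h$ is attainable at variance $\sigma^2$.*

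*Proof.* Apply $(P_h)$, with equal weights, to $N$ points of $K_t\cap B(z,u)$ that are $2t$-separated. Each diagonal term is at most $2t^2$, and each other term is at most $-2t^2e^{-4u^2/h}$. Hence $N-1\le e^{4u^2/h}$, and the first claim follows from Theorem 2.

The converse uses the classical model selection argument. For $j\ge0$, let $t_j=2^j\sqrt h$, and let $\mathcal N_j$ be a maximal $2t_j$-separated subset of $K_{t_j}$. By $(E_h)$, for every $\mu$,
$$
\sum_{\nu\in\mathcal N_j}e^{-8\|\nu-\mu\|^2/h}\le\int_0^\infty8e^{-8s}(1+e^{4s})\,ds=3 .
$$
Let $(\hat\jmath,\hat\nu)$ minimize $\|Y-\nu\|^2+hj$ over $j\ge0$ and $\nu\in\mathcal N_j$, breaking ties in a fixed order. The minimum exists because the sublevel sets are finite.

For $\mu\in K$, let $j_0$ be the least index with $\mu\in K_{t_{j_0}}$, and choose $\nu_0\in\mathcal N_{j_0}$ within $2t_{j_0}$ of $\mu$. Then
$$
\tfrac12\|\hat\nu-\mu\|^2\le4t_{j_0}^2+hj_0-2\langle\xi,\nu_0-\mu\rangle+\Delta,
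$$
where
$$
\Delta=\sup_{j,\ \nu\in\mathcal N_j}\big\{2\langle\xi,\nu-\mu\rangle-\tfrac12\|\nu-\mu\|^2-hj\big\}.
$$
The exponential moment bound at parameter $1/(8\sigma^2)$ gives
$$
\mathbb E\Delta\le8\sigma^2\log\sum_{j\ge0}e^{-32j}\sum_{\nu\in\mathcal N_j}e^{-8\|\nu-\mu\|^2/h}\le h .
$$
Since $h(j_0+1)\le t_{j_0}^2\le h+4R(\mu)$, the risk is at most $10t_{j_0}^2\le40R(\mu)+10h$. ∎

Thus, up to these constants, adaptation to a family is possible exactly when the unions of its members with target risk at most $t^2$ satisfy the packing bound, for every $t$.

## 5 Sub-Gaussian Noise

The upper bound used exact Gaussianity only through the coupling of Lemma 5. Without that coupling we lose a constant in the risk. In return, the constant $24$ can be replaced by any number above $8$, which is the best possible threshold by Proposition 11.

**Theorem 17.** *Let $\theta\in(0,1)$, and suppose that $R$ satisfies $(P_h)$ with $h=8\sigma^2/\theta$. Put $A_\theta=1+\theta$ if $\theta\le1/2$, and $A_\theta=(1+\theta)/(1-\theta)$ otherwise. There is one estimator whose risk is at most $A_\theta R(\mu)$ for every $\mu\in K$ and every noise law satisfying $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.*

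*Proof.* The assumption implies $\mathbb E\xi=0$. Translate to $\mu=0$ and take $\lambda=\rho$ in Lemma 4. With $a=b$ we get
$$
\mathbb E\|\nu\|^2+(1-2\theta)\,\mathbb E\|\nu-b\|^2\le\|b\|^2+\theta V .
$$
With $a=0$, using $2\langle\nu,\nu-b\rangle\ge\|\nu\|^2-\|b\|^2$, we get
$$
(1-\theta)\,\mathbb E\|\nu\|^2\le\|b\|^2+\theta V .
$$
So the risk at $\mu$ is at most $A_\theta(1+\theta)^{-1}(\|b(\mu)\|^2+\theta V(\mu))$, for every permitted noise law.

By (3), $\int V\,d\pi_{w,h}\ge T_h(w)$, and therefore
$$
\int(\|b\|^2+\theta V)\,d\pi_{w,h}=2T_h(w)-(1-\theta)\int V\,d\pi_{w,h}\le(1+\theta)T_h(w).
$$
For finite $K$, apply Lemma 7 to
$$
e_i(w)=\|b(x_i)\|^2+\theta V(x_i)-(1+\theta)R(x_i).
$$
These functions are continuous in $w$ and do not depend on the noise law. For general $K$, repeat the compactness argument of Theorem 8 with Lipschitz constant $2/(1-\theta)$. The risk bound is a closed condition for each noise law, by Fatou's lemma. ∎

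## 6 Discussion

We have characterized the attainable risk functions under squared $\ell_2$ loss, over any set, up to a factor of $12$ in the noise variance. The constant $2$ in the necessary condition is optimal. The optimal constant in the sufficient condition lies between $8$ and $24$, and we have not determined it.

The lower bound extends to other losses. Let $d$ be a continuous pseudometric on $\mathbb R^n$, and take $h=2\sigma^2$ in Lemma 1. Draw a third conditionally independent copy $X''$ of $X$ given $U$. Since $Z=2U-X'$, the pairs $(X,Z)$ and $(X'',Z)$ have the same law. Hence every estimator satisfies
$$
\mathbb E\,d(X,X')=\mathbb E\,d(X,X'')\le2\,\mathbb E\,d(X,\hat\nu(Z)).
$$
We do not know whether the resulting criterion has a converse with universal constants, even for $\ell_p$ losses with $p\ne2$.

Two other questions remain. Our estimators use $\sigma$, or an upper bound on it, and it would be useful to characterize the families of risk functions that one estimator can attain at all noise levels. It would also be useful to identify classes of infinite sets for which suitable weights can be described and used efficiently.
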